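\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Fcal}{\mathcal F}
\newcommand{\Err}{\mathscr E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\title[Decimated Sigma-Delta Sampling of Diffusion]{Sharp Error Rates for
Decimated Sigma-Delta Sampling of Diffusion in Generic Media}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In dynamical sampling, a few sensors read an evolving field many times. We
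determine how much this achieves for heat flow in dimension $d\ge2$ when each
sensor takes $m$ samples during a time $T$, quantizes them with a stable $r$-th
order $\Sigma\Delta$ scheme, and decimates the result to $(\log m)^{2+o(1)}$
bits. The initial field lies in a Sobolev ball of order greater than $d/2$. The
results cover one sensor at almost any point of a closed manifold with a random
smooth potential, and a grid of sensors in almost any insulated box. Let $v$ be
the volume of the manifold or of a grid cell. For $d=2$, the field at time $T$
is recovered with worst-case error $m^{-r\theta+o(1)}$, where
\[
\theta=\frac2\pi\arcsin\Big(\tanh^2\frac{2\pi T}{v}\Big).
\]
For $d\ge3$, the error is $\exp(-(c+o(1))(\log m)^{1/(d-1)})$ with an explicit
$c$. We also bound the error for the initial field, with an explicit leading
constant. For the greedy scheme, no decoder improves these asymptotics, even
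from the undecimated streams. The proofs rest on a sharp stability theorem for
pointwise observation of heat flow, which is independent of quantization.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and Motivation}

A $\Sigma\Delta$ converter turns finely spaced samples into a long stream of
coarse symbols. Decimation shortens the stream by averaging and sub-sampling it.
Daubechies and Saab \cite{DS} proved that, for bandlimited functions, this
preserves the order of accuracy while making the bit-rate logarithmic in the
sampling rate. Lin obtained the analogue for samples of a unitary evolution.

\begin{theorem}[Decimation for Unitarily Generated Frames, \cite{Lin}]
Let $\Omega$ be a Hermitian matrix with integer eigenvalues in
$[-\eta/2,\eta/2]$, distinct modulo $\eta$, and let $\phi_0$ be orthogonal to no
eigenvector. Fix $\eta$ and let $\eta\mid m$. If the samples
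$\langle x,e^{2\pi i\Omega n/m}\phi_0\rangle$, $1\le n\le m$, are quantized by a
stable first order $\Sigma\Delta$ scheme and decimated to $\eta$ numbers, then
$x$ is recovered with error $O(m^{-1})$ from $O(\log m)$ bits. If no eigenvalue
vanishes, a stable second order scheme gives $O(m^{-2})$.
\end{theorem}

One motivation given in \cite{Lin} is the observation of Lu and Vetterli
\cite{LV} that sampling a diffusion field more often can make up for having too
few sensors. Diffusion, however, is neither unitary nor finite dimensional. A
sensor at $x$ records a Dirichlet series
\[
y(t)=\sum_j c_j\phi_j(x)e^{-\lambda_jt},\qquad 0\le t\le T.
\]
If the $\lambda_j$ are distinct and no $\phi_j(x)$ vanishes, then $y$ determines
every $c_j$. So with exact data one sensor suffices, and the cost of removing
sensors only appears at finite precision. In dimension $d\ge2$, Weyl's law gives
$\sum_{\lambda_j>0}1/\lambda_j=\infty$. By M\"untz's theorem the exponentials
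then have no biorthogonal family, and there is no dual frame with which to
reconstruct.

This leads to the question studied here. How accurately do $m$ quantized samples
per sensor determine a diffusion field, and does decimation retain that
accuracy?

\subsection{Outline and Results}

Theorem \ref{main} answers both parts for a class of sensor arrays that we call
regular. Theorem \ref{examples} shows that this class contains a single sensor
in a generic medium and a grid in a generic box. Let $v$ be the volume of the
medium in the first case and of a cell in the second.

In the plane, the error at time $T$ is a power of $m$. The order $r$ of the
quantizer is multiplied by a factor $\theta<1$ that depends only on $T/v$, and
the number of modes recovered per volume $v$ is asymptotic to
\[
\frac r\pi\tanh\Big(\frac{2\pi T}v\Big)\log m .
\]
For $d\ge3$, the highest eigenvalue recovered is proportional to
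$(rTv^{-2}\log m)^{1/(d-1)}$. Thus doubling $v$ has to be paid for by replacing
$m$ with $m^4$. For the greedy scheme these rates are optimal in the worst case.
Moreover, Theorem \ref{limit} shows that for $d\ge3$ this scheme yields no power
of $m$ with any finite set of sensors, regular or not.

Section \ref{prelim} fixes the model and reviews earlier work, and Section
\ref{results} states the results. The analytic core is Theorem \ref{stab}, a
two-sided stability estimate for Dirichlet series. We construct an extremal
potential in Section \ref{potential} and use it in Section \ref{stability} to
prove that theorem. Theorems \ref{main} and \ref{examples} are proved in
Sections \ref{decimation} and \ref{generic}, and Theorem \ref{limit} in Appendix
\ref{app}.

\section{Preliminaries on Quantized Dynamical Sampling}\label{prelim}

\subsection{Sampling a Diffusion Field}

A \emph{medium} of dimension $d\ge2$ is one of the following:
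\begin{itemize}
\item a smooth closed connected Riemannian manifold $M$, with generator
$\Omega=-\nabla^2+V$ for a smooth potential $V\ge0$;
\item a box $M=\prod_{i=1}^d[0,a_i]$, with the Neumann Laplacian
$\Omega=-\nabla^2$.
\end{itemize}
Let $0\le\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Omega$, with
real orthonormal eigenfunctions $\phi_j$ and $\phi_1>0$. For a real field
$f=\sum c_j\phi_j$ and a fixed $s>d/2$, put
\[
\|f\|_s^2=\sum_j(1+\lambda_j)^sc_j^2,\qquad \Fcal_s=\{f:\|f\|_s\le1\}.
\]
By the Sobolev embedding,
\begin{equation}\label{bounded}
\sum_j|c_j\phi_j(x)|\le C\qquad(f\in\Fcal_s,\ x\in M).
\end{equation}
An \emph{array} is a finite set of sensors $x_1,\dots,x_J\in M$. The sensor at
$x_i$ takes the samples $y_n=(e^{-(nT/m)\Omega}f)(x_i)$ for $1\le n\le m$.

\subsection{$\Sigma\Delta$ Quantization and Decimation}

The alphabet is $\mathscr A=\{(2j+1)\delta/2:-L\le j<L\}$. An $r$-th order
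$\Sigma\Delta$ scheme produces, at each sensor, $q\in\mathscr A^m$ with
\[
y-q=\Delta^ru,
\]
where $(\Delta u)_n=u_n-u_{n-1}$ and $u_n=0$ for $n\le0$. It is \emph{stable} if
$\|u\|_\infty\le C_0$ for all $m$ and all $f\in\Fcal_s$. For a suitable
$\delta$, stable schemes of every order exist with $L=1$ \cite{DD}. The
\emph{greedy} scheme takes for $q_n$ a point of $\mathscr A$ nearest to
\begin{equation}\label{greedy}
y_n+\sum_{l=1}^r(-1)^{l-1}\binom rl u_{n-l}.
\end{equation}
It is stable when $\|y\|_\infty+(2^r-1)\delta/2\le L\delta$ for all inputs.

For $m=\rho\eta$, the \emph{decimated samples} are
\begin{equation}\label{dec}
(D_\rho S_\rho^rq)_l=\rho^{-r}\sum_{i_1,\dots,i_r=0}^{\rho-1}
q_{l\rho-i_1-\dots-i_r},\qquad r\le l\le\eta .
\end{equation}
This is the operator of \cite{Lin} with its first $r-1$ outputs discarded. The
boundary terms that restrict \cite{Lin} to $r\le2$ occur only in those outputs.

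A \emph{decoder} is any map from the stored data to estimates of $f$ and
$e^{-T\Omega}f$. Its worst-case $L^2(M)$ errors over $f\in\Fcal_s$ are denoted
by $\Err_0$ and $\Err_T$.

\subsection{Perspective and Prior Works}

\subsubsection{Decimation}
Candy \cite{Candy} analyzed decimation under a noise model, and \cite{DS} gave a
deterministic analysis. For finite frames, Iwen and Saab \cite{IS} encoded the
stream by random matrices, and Lin \cite{Lin2} extended \cite{Lin} to all
orders. In these works the signal depends on its samples in a Lipschitz way.

\subsubsection{Dynamical Sampling}
The exchange of spatial for temporal samples was developed in \cite{LV,ADK}. For
bandlimited initial data on the line, \cite{AGH} shows that stability limits the
gaps between sensors. DeVore and Zuazua \cite{DZ} recover an initial temperature
on an interval from exact samples at one point.

\subsubsection{Pointwise Observation}
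For $d=1$ biorthogonal families exist, and the state at time $T$ depends on the
trace at almost any point in a Lipschitz way \cite{FR,Dol}. Micu and Zuazua
\cite{MZ} studied the failure of this method when $\sum1/\lambda_j$ diverges. We
are not aware of an earlier sharp modulus of stability for point sensors in
dimension $d\ge2$.

\subsubsection{Potential Theory}
If $\lambda_j=j/\omega$ exactly, then the trace is a power series in
$e^{-t/\omega}$, and the two-constants theorem gives H\"older stability. With
$\omega=v/4\pi$, our $\theta$ is the classical harmonic measure of the slit
$[e^{-T/\omega},1]$ in the unit disc, seen from $-e^{-T/\omega}$; see \cite{GM}.
The spectra considered here have no such periodicity, so we work in the plane of
the exponents. There we solve an equilibrium problem in which the density of
zeros may not exceed the density of eigenvalues. Constraints of this kind were
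introduced for discrete orthogonal polynomials by Rakhmanov \cite{Rak} and by
Dragnev and Saff \cite{DrS}. The use of canonical products, multipliers and
residues to treat exponential sums is classical.

\subsubsection{Generic Spectra}
Generic potentials have simple spectrum \cite{Alb,Uhl}. We need a lower bound on
the gaps, and prove one in Proposition \ref{gaps}.

\subsection{Notation}
\begin{itemize}
\item $\log$ is the natural logarithm.
\item $B$ measures precision: a trace is known up to an error $e^{-B}$.
\item $\omega=v/\big((4\pi)^{d/2}\Gamma(\frac d2+1)\big)$ is the Weyl constant of
a volume $v$, and $\nu(x)=\frac d2\omega x^{d/2-1}$ is the Weyl density.
\item Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on
all fixed parameters, but not on $B$, $m$ or the signal. A constant $C_B$ may
also depend on $B$.
\end{itemize}

\section{Main Results}\label{results}

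\subsection{Regular Sensor Arrays}

\begin{definition}[Regular Channel]
A sequence of real pairs $(\lambda_j,b_j)$ with $0\le\lambda_1<\lambda_2<\cdots$
is a \emph{regular channel} of dimension $d$ and volume $v>0$ if, for some $C$
and all $x\ge0$ and $j\ge1$,
\begin{itemize}
\item[(R1)] $\big|\#\{j:\lambda_j\le x\}-\omega x^{d/2}\big|\le C(1+x)^{(d-1)/2}$,
\item[(R2)] $\lambda_{j+1}-\lambda_j\ge\exp(-C\log^2(2+\lambda_j))$,
\item[(R3)] $(2+\lambda_j)^{-C\sqrt{1+\lambda_j}}\le|b_j|\le(2+\lambda_j)^C$.
\end{itemize}
\end{definition}

\begin{definition}[Regular Array]
An array is \emph{regular} if there are a basis $\mathbf e_1,\dots,\mathbf e_J$
of $\RR^J$ and a partition of the indices $j$ into $J$ classes such that
\[
(\phi_j(x_1),\dots,\phi_j(x_J))=b_j\mathbf e_p\quad\text{for $j$ in class $p$},
\]
and the pairs $(\lambda_j,b_j)$ of each class form a regular channel of
dimension $d$. The \emph{volume} of the array is the largest volume of its
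channels.
\end{definition}

\begin{theorem}[Examples of Regular Arrays]\label{examples}
Let $d\ge2$.
\begin{itemize}
\item[(a)] {\bf One sensor in a generic medium:} Let $M$ be a closed connected
manifold, and let $e_1,e_2,\dots$ be a real orthonormal eigenbasis of
$-\nabla^2$, ordered by eigenvalue. Let
\[
V=V_0+\varsigma\sum_{k\ge1}e^{-\log^2k}\,\xi_ke_k,
\]
where $V_0>0$ is smooth, the $\xi_k$ are independent and uniform on $[-1,1]$,
and $\varsigma>0$ is small enough that $V\ge0$ always. With probability one,
almost every point of $M$ is a regular array of volume $v=|M|$.
\item[(b)] {\bf A grid in a generic box:} Suppose that, for some $C$,
\begin{equation}\label{dioph}
\Big|\sum_{i=1}^d n_ia_i^{-2}\Big|\ge(1+|n|)^{-C}\qquad(0\ne n\in\ZZ^d).
\end{equation}
Divide the $i$-th side of the box into $s_i\ge2$ equal parts. The vertices of
this grid form a regular array whose volume $v=\prod_i(a_i/s_i)$ is that of a
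cell.
\end{itemize}
\end{theorem}

Condition \eqref{dioph} holds for almost every box. It also holds whenever the
$a_i^{-2}$ are algebraic and linearly independent over $\mathbb Q$.

\subsection{Main Theorems}

Given $d$, $v$ and $T$, define a cutoff $\Lambda(B)$ and an exponent
$\Theta(B)$ as follows. For $d=2$,
\begin{equation}\label{two}
\Lambda(B)=\frac{4B}v\tanh\frac{2\pi T}v,\qquad \Theta(B)=\theta B,\qquad
\theta=\frac2\pi\arcsin\Big(\tanh^2\frac{2\pi T}v\Big).
\end{equation}
For $d\ge3$,
\begin{equation}\label{three}
\Lambda(B)=4\pi\bigg(\frac{8\,\Gamma(\frac{d+1}2)^2\,TB}{\pi v^2}\bigg)^{1/(d-1)},
\qquad\Theta(B)=T\Lambda(B).
\end{equation}

\begin{theorem}[Decimation for Diffusion Fields]\label{main}
Fix a regular array of volume $v$ in dimension $d\ge2$, and fix $T>0$, $s>d/2$
and $r\ge1$. Let $m=\rho\eta\to\infty$ with $\eta/\log m\to\infty$ and
$\eta=m^{o(1)}$. Write $\Lambda=\Lambda(r\log m)$ and $\Theta=\Theta(r\log m)$.
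\begin{itemize}
\item[(a)] {\bf Error estimate:} For every stable $r$-th order scheme, there is
a decoder of the decimated samples with
\[
\Err_0\le(1+o(1))\Lambda^{-s/2},\qquad \Err_T\le e^{-(1-o(1))\Theta}.
\]
\item[(b)] {\bf Optimality:} For the greedy $r$-th order scheme, every decoder
of the full streams $q$ has
\[
\Err_0\ge(1-o(1))\Lambda^{-s/2},\qquad \Err_T\ge e^{-(1+o(1))\Theta}.
\]
The same holds for every quantizer if the worst case is also taken over
perturbations of size at most $m^{-r}$ in each sample.
\item[(c)] {\bf Data storage:} The decimated samples fit in
$\mathscr R=J\eta\lceil\log_2(2L\rho^r)\rceil$ bits. If
$\eta=(\log m)^{1+o(1)}$, then $\mathscr R=(\log m)^{2+o(1)}$, and for $d=2$ the
decoder in \textup{(a)} has $\Err_T\le\exp(-\mathscr R^{1/2-o(1)})$. For $d=2$,
every encoding of $\Fcal_s$ in $\mathscr R$ bits has
$\Err_T\ge\exp(-C\mathscr R^{1/2})$.
\end{itemize}
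\end{theorem}

We deduce this from a statement about one channel. For a real sequence $c$, put
\[
y_c(t)=\sum_jc_jb_je^{-\lambda_jt},\qquad
\|c\|_s^2=\sum_j(1+\lambda_j)^sc_j^2,\qquad
|c|_T^2=\sum_je^{-2\lambda_jT}c_j^2 .
\]

\begin{theorem}[Sharp Stability of a Regular Channel]\label{stab}
Fix a regular channel of dimension $d\ge2$ and volume $v$, and fix $T>0$,
$s\ge0$ and $0<\eps<1$. There are $h,\kappa>0$ such that the following hold for
all large $B$, with $\Lambda=\Lambda(B)$ and $\Theta=\Theta(B)$.
\begin{itemize}
\item[(a)] {\bf Upper bounds:} If $\|c\|_0\le1$ and $|y_c|\le e^{-B}$ on
$[h,T-h]$, then
\[
|c_j|\le\exp(-\kappa\Lambda^{d/2})\ \text{ whenever }\lambda_j\le(1-\eps)\Lambda,
\qquad |c|_T\le e^{-(1-\eps)\Theta}.
\]
\item[(b)] {\bf Lower bounds:} Among the $c$ with $\|c\|_s\le1$ and
$|y_c|\le e^{-B}$ on $[0,T]$, there is one with
$\|c\|_0\ge(1-\eps)\Lambda^{-s/2}$, and one with $|c|_T\ge e^{-(1+\eps)\Theta}$.
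\end{itemize}
\end{theorem}

The loss of polynomial accuracy for $d\ge3$ does not depend on regularity.

\begin{theorem}[Arbitrary Arrays]\label{limit}
Fix any medium of dimension $d\ge3$, any array, and $T>0$, $s>d/2$, $r\ge1$. In
both situations of Theorem \ref{main}\textup{(b)}, every decoder has, for large
$m$,
\[
\Err_T\ge\exp\big(-C(\log m/\log\log m)^{2/d}\big).
\]
\end{theorem}

\begin{remark}
We do not determine the sharp rate for several sensors in general position,
since their traces need not separate into channels. The lower bounds concern the
worst case over $\Fcal_s$ and make no claim about typical fields.
\end{remark}

\section{The Extremal Potential}\label{potential}

The function $U$ below describes the accuracy mode by mode: data of precision
$e^{-B}$ will determine $c_j$ up to roughly $e^{-U(\lambda_j)}$.

\begin{proposition}\label{pot}
Fix $d\ge2$ and $v,T>0$. For every large $B$ there are $A,Y>0$ and a continuous
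$U:\CC\to[0,\infty)$, with $U(\bar z)=U(z)$, that have the following properties.
Here $N=A^{d/2}$, and the \emph{slits} are the two rays $\{iy:|y|\ge Y\}$.
\begin{itemize}
\item[(i)] $A=(1+o(1))\Lambda(B)$ and $Y\asymp B$. In particular
$A^{(d-1)/2}\asymp\sqrt B$, $A=O(B)$, and $\sqrt B\log^2B=o(N)$.
\item[(ii)] $U=0$ on $[A,\infty)$ and $U=B$ on the slits. Also $U(z)\le B$ for
$\re z\ge0$, and $|U(z)+T\re z|\le C_B$ for $\re z\le0$.
\item[(iii)] The distribution $\frac1{2\pi}\nabla^2U$ is a positive measure with
density $\sigma(x)$ on $(0,\infty)$, density $\beta(|y|)$ on the slits, and no
other mass. We have $0<\beta\le T/2\pi$ on $(Y,\infty)$ and $\beta(y)\to T/2\pi$.
We have $\sigma=\nu$ on $(0,A)$, and
\[
\sigma(x)\le\min\big\{\nu(A),\ C\sqrt{B/x},\ C_B/x\big\}\qquad(x>A).
\]
\item[(iv)] For each $0<\eps<1$ there is $\kappa_1=\kappa_1(\eps,d,v,T)>0$ with
\[
U\ge\kappa_1N\ \text{ on }[0,(1-\eps)A],\qquad
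\int_A^{(1+\eps)A}(\nu-\sigma)\,dx\ge\kappa_1N .
\]
\item[(v)] If $d=2$, then $z\mapsto U(Az)/B$ does not depend on $B$, and
\[
\min_{0\le x\le A}\big(U(x)+Tx\big)=\theta B.
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: a conformal map.} For now let $A,Y>0$ be arbitrary, and put
\[
\zeta(z)=\frac z{\sqrt{z^2+Y^2}},\qquad \alpha=\zeta(A)\in(0,1),\qquad
\psi(z)=\frac{1-\zeta(z)}{\alpha-\zeta(z)} .
\]
Thus $Y=A\sqrt{1-\alpha^2}/\alpha$. Let $\mathbb H'$ be the upper half-plane
with the ray $[iY,i\infty)$ removed. Writing $z=Y\tan w$ and $\zeta=\sin w$ with
$|\re w|<\pi/2$ shows that $\zeta$, and hence $\psi$, maps $\mathbb H'$
conformally onto the upper half-plane. The boundary values of $\psi$ are as
follows.
\begin{itemize}
\item They fill $(0,1)$ on the right side of the ray, and
$(1,\frac2{1+\alpha})$ on its left side.
\item On $(-\infty,A)$ they increase from $\frac2{1+\alpha}$ to $+\infty$, and
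$\psi(0)=1/\alpha$.
\item On $(A,\infty)$ they increase from $-\infty$ to $0$.
\end{itemize}

Extend $\nu$ by zero to $x<0$. It is nondecreasing because $d\ge2$. Let $d\nu$
be its Stieltjes measure, which is a mass $\omega$ at $0$ if $d=2$. Define
\begin{equation}\label{tau}
\tau(z)=\int_{[0,A)}2\artanh\sqrt{\frac{\psi(z)}{\psi(\xi)}}\;d\nu(\xi),
\qquad I=\int_{[0,A)}\frac{d\nu(\xi)}{\sqrt{\psi(\xi)}} .
\end{equation}
The function $2\artanh w=\log\frac{1+w}{1-w}$ maps the first quadrant onto the
half-strip $\{\re>0,\ 0<\im<\pi\}$. So $\tau$ is analytic in $\mathbb H'$, with
$\re\tau>0$ and $\im\tau>0$. From the boundary values of $\psi$, the function
$\tau$ is real on $(-\infty,0)$ and on both sides of the ray, and
$\im\tau=\pi\nu$ on $(0,A)$. On $(A,\infty)$ we have $\tau=i\pi\sigma$, where
\begin{equation}\label{sigma}
\sigma(x)=\frac2\pi\int_{[0,A)}\arctan\sqrt{\frac{|\psi(x)|}{\psi(\xi)}}\,d\nu(\xi)
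<\nu(A).
\end{equation}

We shall choose $A$ and $Y$ so that
\begin{equation}\label{params}
T=\int_{[0,A)}2\artanh\sqrt{\frac2{(1+\alpha)\psi(\xi)}}\,d\nu(\xi),\qquad
B=\frac{\pi YI}{\sqrt{2(1-\alpha)}} .
\end{equation}
As $z\to\infty$ we have $\zeta=\pm(1-Y^2/2z^2+O(z^{-4}))$, with the sign of
$\re z$. Hence \eqref{params} says that, for fixed $B$,
\begin{equation}\label{infty}
\tau(z)=T+O(z^{-2})\quad(\re z<0),\qquad
\tau(z)=\frac{2iB}{\pi z}+O(z^{-3})\quad(\re z>0).
\end{equation}

\emph{Step 2: the parameters.} Let $d=2$ and
$p=\tanh(T/2\omega)=\tanh(2\pi T/v)$. Then $I=\omega\sqrt\alpha$, and
\eqref{params} becomes
\[
\frac{2\alpha}{1+\alpha}=p^2,\qquad B=\frac{\pi\omega A}p .
\]
So $\alpha$ is independent of $B$, and $A=\Lambda(B)$.

Let $d\ge3$. As $\alpha\to0$ we have
$1/\psi(\xi)=\alpha(1-\xi/A)(1+O(\alpha))$ uniformly on $[0,A)$. Therefore
$I=\sqrt\alpha\,I_0\,(1+O(\alpha))$, where
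\[
I_0=\int_0^A\sqrt{1-\xi/A}\,d\nu(\xi)
=\frac{\sqrt\pi\,v\,A^{d/2-1}}{2(4\pi)^{d/2}\Gamma(\frac{d+1}2)} .
\]
The equations \eqref{params} read
\[
T=2\sqrt2\,I\,(1+O(\alpha)),\qquad B=\frac{\pi AI}{\sqrt2\,\alpha}(1+O(\alpha)).
\]
By scaling, the two right sides in \eqref{params} are $A^{d/2-1}$ and $A^{d/2}$
times positive continuous functions of $\alpha$. So the first equation
determines $A$, and then the second determines $B$, as continuous functions of
$\alpha\in(0,\frac12]$ that tend to infinity as $\alpha\to0$. Every large $B$ is
thus attained, with $\alpha\to0$ as $B\to\infty$. Multiplying the two equations
gives $TB=2\pi AI_0^2(1+o(1))$, which is $A=(1+o(1))\Lambda(B)$.

In both cases $I\asymp1$ and $1-\alpha\asymp1$, so $Y\asymp B$. This proves (i).

\emph{Step 3: the potential.} Put $U(z)=-\re\int_A^z\tau(w)\,dw$ on
$\mathbb H'$, and $U(\bar z)=U(z)$. The kernel in \eqref{tau} has at most a
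logarithmic singularity at $z=\xi$, uniformly in $\xi$, so $U$ is continuous up
to the boundary. On $\mathbb H'$,
\begin{equation}\label{grad}
\partial_xU=-\re\tau<0,\qquad\partial_yU=\im\tau>0 .
\end{equation}
It follows that $U=0$ on $[A,\infty)$, and that $U$ has one constant value on
both sides of the ray. Integrating \eqref{infty} over a large quarter circle
shows that this value is $B$. Now \eqref{grad} gives $U\ge0$ everywhere and
$U\le B$ for $\re z\ge0$, and \eqref{infty} gives the rest of (ii).

By Green's formula, $\nabla^2U$ consists of the jumps of the normal derivative
across the real axis and the slits. After division by $2\pi$, the jump is
$\im\tau/\pi$ on the real axis. On the upper slit it is
$\beta=(\tau_{\rm left}-\tau_{\rm right})/2\pi$. Here
$0<\tau_{\rm right}<\tau_{\rm left}<T$, and the two values tend to $0$ and $T$
at infinity.

The bounds $\sigma\le\nu(A)$ and $\sigma\le C_B/x$ come from \eqref{sigma} and
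\eqref{infty}. Since $\nu(A)\asymp\sqrt{B/A}$, it remains to show
$\sigma\le C\sqrt{B/x}$ for $x\ge2A$. As $A=O(Y)$, the ratio
$\zeta(A)/\zeta(2A)$ stays away from $1$. For $x\ge2A$ this gives
\[
|\psi(x)|\le C\,\frac{1-\zeta(x)}{\zeta(x)}\le C\,\frac Yx .
\]
By \eqref{sigma}, $\sigma(x)\le\frac2\pi I\sqrt{|\psi(x)|}$, and (iii) follows.

\emph{Step 4: values on the real axis.} For $0\le\xi<x<A$, the real part of the
kernel in \eqref{tau} is
\[
2\artanh\sqrt{\psi(\xi)/\psi(x)}\ \ge\ 2\sqrt{\psi(0)/\psi(x)}
\ \ge\ 2\sqrt{1-\zeta(x)/\alpha}.
\]
For $\xi>x$ it is nonnegative. Since $\zeta'\asymp1/Y$ on $[0,A]$, we get
$\re\tau(x)\ge C^{-1}\nu(x)\sqrt{1-x/A}$. Integrating from $x$ to $A$ gives the
first part of (iv). For $d\ge3$ the second part follows from $\sigma<\nu(A)$.
For $d=2$ it holds because $\sigma(Ax)$ is independent of $B$ and is less than
$\omega=\nu$ for $x>1$.

Finally let $d=2$. The scaling in (v) holds because $\alpha$ and $A/B$ are
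fixed. For $0<x<A$, put $t=\re\tau(x)$ and
$w=\tanh(t/2\omega)=\sqrt{\psi(0)/\psi(x)}$. Solving for $\zeta$, and then for
$x=Y\zeta/\sqrt{1-\zeta^2}$, gives
\[
\zeta=\frac{\alpha(1-w^2)}{1-\alpha w^2},\qquad
x=\frac{A(1-w^2)}{\sqrt{1-p^2w^2}} .
\]
As $x$ increases from $0$ to $A$, $t=-U'(x)$ decreases from $\infty$ to $0$. So
$U(x)+Tx$ is least where $t=T$, that is, where $w=p$. Integration by parts shows
that the minimum is
\[
\int_0^Tx\,dt=\int_0^p\frac{2\omega A\,dw}{\sqrt{1-p^2w^2}}
=\frac{2\omega A}p\arcsin p^2=\theta B.\qedhere
\]
\end{proof}

\section{Stability of a Regular Channel}\label{stability}

We approximate $U$ by $\log|F|$, where $F$ is entire and its real zeros are
exponents of the channel. The quotients $F(z)/(z-\lambda_j)$ give the upper
bounds, and the residues of $1/F$ give the lower bounds.

Adding $1$ to every exponent preserves (R1)--(R3), multiplies $y_c(t)$ by
$e^{-t}$, and increases $\|c\|_s$. Since $\eps$ is arbitrary in Theorem
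\ref{stab}, we may therefore assume in this section that $\lambda_1\ge1$.

\subsection{Discretization of the Potential}

We keep the notation of Proposition \ref{pot}.

\begin{lemma}\label{select}
There is a set $Z_0\subset\{\lambda_j\}$ that contains every $\lambda_j\le A$
and the first $\lambda_j>A$, and satisfies
\[
\Big|\#(Z_0\cap[0,x])-\int_0^x\sigma\Big|\le C\sqrt B\qquad(x\ge0).
\]
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{enough}
\int_{x'}^x\sigma\le\#\{j:x'<\lambda_j\le x\}+C\sqrt B\qquad(A\le x'\le x).
\end{equation}
By (i) and (iii), there is a constant $C_1\ge1$ with $\sigma\le\nu/2$ on
$[C_1A,\infty)$. It suffices to treat the cases $x\le C_1A$ and $x'\ge C_1A$. In
the first case, use $\sigma\le\nu$, (R1) and $A^{(d-1)/2}\asymp\sqrt B$. In the
second, cut $(x',x]$ into intervals on which the square root of the variable
increases by a large constant, and one shorter interval. By (R1), each full
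interval contains at least $\frac12\int\nu\,dx\ge\int\sigma\,dx$ exponents. On
the shorter one, $\int\sigma\,dx\le C\sqrt B$ by (iii).

Now select every $\lambda_j\le A$. Go through the other exponents in increasing
order, and select $\lambda_j$ if fewer than $\int_0^{\lambda_j}\sigma$ points
have been selected so far. Let $\mathcal D(x)$ be the number of selected points
in $[0,x]$ minus $\int_0^x\sigma$. By (R1), $|\mathcal D|\le C\sqrt B$ on
$[0,A]$. Beyond $A$, the function $\mathcal D$ increases only at selected
points, where $\mathcal D<1$. This gives the upper bound. At a rejected point
$\mathcal D\ge0$. So \eqref{enough} gives the lower bound, with $x'$ the last
rejected point in $(A,x]$, or $x'=A$ if there is none. Finally, adding the first
$\lambda_j>A$ changes $\mathcal D$ by at most $1$.
\end{proof}

Define $Y<t_1<t_2<\cdots$ by $\int_Y^{t_k}\beta=k$, so that
$t_{k+1}-t_k\ge2\pi/T$. Put $Z_1=\{\pm it_k:k\ge1\}$ and $Z=Z_0\cup Z_1$.

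\begin{lemma}\label{entire}
There is an entire function $F$, real on $\RR$, whose zeros are simple and form
the set $Z$. With $E(z)=\exp(C\sqrt B\log^2(B+|z|))$, it satisfies
\begin{gather}
|F(z)/(z-w)|\le E(z)e^{U(z)}\qquad(z\in\CC,\ w\in Z),\label{F1}\\
E(w)^{-1}e^{U(w)}\le|F'(w)|\le E(w)e^{U(w)}\qquad(w\in Z).\label{F2}
\end{gather}
Moreover, $|F|\ge e^U/E$ on a sequence of circles about $0$ whose radii tend to
infinity.
\end{lemma}

\begin{proof}
By (iii), the function
\[
U_0(z)=\int_0^\infty\log\Big|1-\frac zx\Big|\,\sigma(x)\,dx
+\int_Y^\infty\log\Big|1+\frac{z^2}{y^2}\Big|\,\beta(y)\,dy
\]
is well defined, has the same Laplacian as $U$, and is at most $C_B(1+|z|)$.
Since $U\ge0$, the harmonic function $U-U_0$ is bounded below by $-C_B(1+|z|)$,
so it is affine. By symmetry it equals $k_0+k_1\re z$ with $k_0,k_1$ real. Put
\[
F(z)=e^{k_0+k_1z}\prod_{w\in Z_0}\Big(1-\frac zw\Big)
\prod_{k\ge1}\Big(1+\frac{z^2}{t_k^2}\Big).
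\]
The first product converges because the counting function of $Z_0$ grows at most
logarithmically. We claim that, for $z\notin Z$ and $0<\ell\le1/B$,
\begin{equation}\label{compare}
\Big|\log|F(z)|+\sum_{w\in Z}\log^+\frac\ell{|z-w|}-U(z)\Big|
\le C\sqrt B\,\log\frac{2+|z|}\ell .
\end{equation}

Consider the contribution of the positive axis, and let
\[
K(x)=\log\max(|x-z|,\ell)-\log\max(x,\ell)\qquad(x\ge0).
\]
For $w\in Z_0$ we have $K(w)=\log|1-z/w|+\log^+(\ell/|z-w|)$. Since
$\sigma\le\nu(A)\le B$, replacing $\log|1-z/x|$ by $K(x)$ changes its integral
against $\sigma\,dx$ by at most $3B\ell\le3$. Also $K(\infty)=0$, and the total
variation of $K$ is at most $C\log((2+|z|)/\ell)$. Indeed, each term of $K$ has
at most two monotone pieces on $[0,2|z|+2]$, and $|K'(x)|\le C|z|/x^2$ beyond.
Integration by parts and Lemma \ref{select} now show that, for every $X$,
\[
\Big|\sum_{w\in Z_0,\ w\le X}K(w)-\int_0^XK\sigma\,dx\Big|
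\le C\sqrt B\,\log\frac{2+|z|}\ell .
\]
The same argument applies to each slit, with $\mp iz$ in place of $z$ and a
counting error of at most $1$. Adding the three estimates and letting
$X\to\infty$ proves \eqref{compare}.

Take $\ell=\exp(-C_2\log^2(B+|z|))$ with $C_2$ large. Then \eqref{compare} gives
\eqref{F1}. By (R2) and the spacing of the $t_k$, only one term of the sum in
\eqref{compare} remains as $z\to w\in Z$, and this gives \eqref{F2}. Finally,
$Z$ has at most $C_BR$ points of modulus at most $R$. So there are arbitrarily
large circles on which the sum in \eqref{compare} vanishes.
\end{proof}

To absorb the factor $E$ we use a multiplier. Given $h>0$, fix a probability
density of Gevrey class $3/2$ supported in $[h,2h]$, and let $\mu$ be its
Laplace transform. With $x=\re z$,
\[
|\mu(z)|\le Ce^{-\sqrt{|z|}}\max(e^{-hx},e^{-2hx}),\qquad
\mu(\lambda)\ge e^{-2h\lambda}\quad(\lambda\ge0).
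\]
Treating $|z|\le B^2$ and $|z|>B^2$ separately and using (i), we obtain
\begin{equation}\label{mult}
|\mu(z)|E(z)\le e^{o(N)}(1+|z|)^{-2}\max(e^{-hx},e^{-2hx}),
\end{equation}
uniformly in $z$.

\subsection{Proof of Theorem \ref{stab}}

It suffices to prove the assertions for small $\eps$, with $O(\eps)$ in place of
$\eps$. We apply the constructions above with a time $T'$ in place of $T$. We
take $T'$ so close to $T$ that $|A/\Lambda-1|\le\eps$ for large $B$ and, if
$d=2$, the corresponding exponent $\theta'$ satisfies
$|\theta'/\theta-1|\le\eps$. This fixes $\kappa_1$ in (iv), and $h$ is chosen
afterwards. Note that $A\le N$.

\begin{proof}[Proof of (a)]
Take $T'<T$ and $3h\le T-T'$. Fix $\lambda_j\le A$ and let
\[
G(z)=\frac{\mu(z)F(z)}{z-\lambda_j}.
\]
By (ii), \eqref{F1} and \eqref{mult},
\[
|G(z)|\le C_B(1+|z|)^{-2}\max\big(e^{-hx},e^{-(T'+2h)x}\big),
\]
and $|G(z)|\le e^{B+o(N)}(1+|z|)^{-2}$ on the imaginary axis. The Paley--Wiener
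theorem gives
\[
G(z)=\int_h^{T'+2h}g(t)e^{-zt}\,dt,\qquad\|g\|_\infty\le e^{B+o(N)} .
\]
Since $G$ vanishes at every other exponent in $[0,A]$,
\[
c_jb_j\mu(\lambda_j)F'(\lambda_j)
=\int_h^{T'+2h}g\,y_c\,dt-\sum_{\lambda_k>A}c_kb_kG(\lambda_k).
\]
The integral has modulus at most $e^{o(N)}$ by hypothesis. So does the sum, by
\eqref{F1}, \eqref{mult}, (R1) and (R3), because $U=0$ on $[A,\infty)$. Also
$|b_j|\ge e^{-o(N)}$ by (R3) and (i). Hence \eqref{F2} yields
\begin{equation}\label{coef}
|c_j|\le\exp\big(-U(\lambda_j)+2hA+o(N)\big)\qquad(\lambda_j\le A).
\end{equation}

If $h\le\kappa_1/4$, then (iv) gives $|c_j|\le e^{-\kappa_1N/3}$ for
$\lambda_j\le(1-\eps)A$. This is the first assertion. For $d\ge3$ it implies the
second, since $N/A\to\infty$ and
\[
|c|_T\le C\sqrt N\,e^{-\kappa_1N/3}+e^{-(1-\eps)AT}.
\]
For $d=2$ we have $N=A\asymp B$. By \eqref{coef} and (v), each $\lambda_j\le A$
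has
\[
|c_j|e^{-\lambda_jT}\le\exp(-\theta'B+2hA+o(B)).
\]
The other modes contribute at most $e^{-AT'}$ to $|c|_T$, and $AT'\ge\theta'B$
by (v). It remains to take $h$ so small that $2hA\le\eps\theta B$.
\end{proof}

\begin{proof}[Proof of (b)]
Take $T'>T$, $2h\le T'-T$ and $\eps\le1/3$. Let $Z'$ be a finite set of
exponents outside $Z_0$, to be chosen, and put
\[
P(z)=\prod_{w\in Z'}\Big(1-\frac zw\Big),\qquad R(z)=\frac{\mu(z)}{F(z)P(z)} .
\]
Define real numbers $c_j$ by letting $c_jb_j$ be the residue of $R$ at
$\lambda_j$. Thus $c_j=0$ unless $\lambda_j\in Z_0\cup Z'$. For
$\lambda_j\in Z_0$, the estimates \eqref{F2}, \eqref{mult} and (R3) give
\begin{align}
|c_jP(\lambda_j)|&\le e^{o(N)}e^{-h\lambda_j/2},\label{cup}\\
|c_jP(\lambda_j)|&\ge\exp\big(-U(\lambda_j)-4hA-o(N)\big)
\qquad\text{if }\lambda_j\le2A.\label{clow}
\end{align}

Let $0\le t\le T$. On the large circles of Lemma \ref{entire}, we have
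$|R(z)e^{-tz}|\le C_B|z|^{-2}$ by \eqref{mult}. For $\re z\ge0$ this uses
$U\ge0$, and for $\re z\le0$ it uses (ii) and $t+2h\le T'$. So the residues of
$R(z)e^{-tz}$ sum to zero, which means that
\[
y_c(t)=-\sum_{w\in Z_1}\frac{\mu(w)e^{-tw}}{F'(w)P(w)} .
\]
On $Z_1$ we have $U=B$, $|P|\ge1$ and $|e^{-tw}|=1$. Hence \eqref{F2} and
\eqref{mult} give
\begin{equation}\label{small}
|y_c(t)|\le e^{-B+o(N)}\qquad(0\le t\le T).
\end{equation}
The terms $o(N)$ in \eqref{cup}--\eqref{small} do not depend on $Z'$.

By (iv), (R1) and Lemma \ref{select}, the interval $(A,(1+\eps)A]$ contains at
least $k=\lfloor\kappa_1N/2\rfloor$ exponents outside $Z_0$. Let $Z'$ consist of
$k$ of them, and take $h\le\kappa_1/10$, so that $4hA\le k$. Let
$\lambda_{j_0}$ be the first exponent above $A$. It lies in $Z_0$, and
$U(\lambda_{j_0})=0$ and $|P(\lambda_{j_0})|\le\eps^k$. For $x\ge(1+5\eps)A$ we
have $|P(x)|\ge(3\eps)^k$. Thus \eqref{clow} and \eqref{cup} give
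\[
\|c\|_0\ge(e\eps)^{-k}e^{-o(N)},\qquad
\sum_{\lambda_j\ge(1+5\eps)A}(1+\lambda_j)^sc_j^2\le(3\eps)^{-2k}e^{o(N)} .
\]
As $k\asymp N$ and $e<3$, the last sum is $o(\|c\|_0^2)$. As $e\eps<1$, the norm
$\|c\|_0$ grows exponentially in $N$. So $\hat c=c/\|c\|_s$ satisfies
$|y_{\hat c}|\le e^{-B}$ on $[0,T]$ by \eqref{small}, and
\[
\|\hat c\|_0\ge(1-o(1))\big((1+5\eps)A\big)^{-s/2},\qquad
|\hat c|_T\ge\tfrac12\|\hat c\|_0\,e^{-(1+5\eps)AT}.
\]
This proves the first assertion for all $d$, and the second for $d\ge3$.

For the second assertion with $d=2$, take $Z'=\emptyset$ instead. By \eqref{cup}
and \eqref{small}, dividing $c$ by a factor $e^{o(B)}$ ensures $\|c\|_s\le1$ and
$|y_c|\le e^{-B}$ on $[0,T]$. By (R1), some $\lambda_j\le A$ lies within
$O(\sqrt A)$ of the minimizer in (v), so
$U(\lambda_j)+T'\lambda_j=\theta'B+o(B)$. Then \eqref{clow} gives
\[
|c|_T\ge|c_j|e^{-\lambda_jT'}\ge\exp(-\theta'B-4hA-o(B)),
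\]
and we take $h$ so small that $4hA\le\eps\theta B$.
\end{proof}

\section{Decimation for Diffusion Fields}\label{decimation}

\subsection{Effect of $D_\rho S_\rho^r$ on the Samples and on the Noise}

The next lemma contains the two identities behind \cite{DS,Lin}, written for
decaying exponentials.

\begin{lemma}\label{commute}
For $r\le l\le\eta$, we have
$|(D_\rho S_\rho^r\Delta^ru)_l|\le2^r\rho^{-r}\|u\|_\infty$. If
$y_n=e^{-\lambda nT/m}$ with $\lambda\ge0$, then
\[
(D_\rho S_\rho^ry)_l=\chi(\lambda)^re^{-\lambda(l-r)T/\eta},\qquad
\chi(\lambda)=\frac1\rho\sum_{i=1}^\rho e^{-\lambda iT/m}\in[e^{-\lambda T/\eta},1].
\]
\end{lemma}

\begin{proof}
Formula \eqref{dec} applies $r$ times the average over the last $\rho$ entries,
and it involves only indices in $[1,m]$. One average sends $\Delta u$ to
$\rho^{-1}(u_n-u_{n-\rho})$, and sends $y_n$ to $\chi(\lambda)y_{n-\rho}$.
\end{proof}

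\begin{lemma}\label{interp}
Let $m,\rho,\eta$ be as in Theorem \ref{main}, and fix $h>0$. Suppose that $w$
is continuous and bounded by $C$ for $\re t\ge0$, analytic for $\re t>0$, and
real for real $t$. If $|w(lT/\eta)|\le C\rho^{-r}$ for $0\le l\le\eta-r$, then
$|w|\le m^{-r+o(1)}$ on $[h,T-h]$, uniformly in $w$.
\end{lemma}

\begin{proof}
Let $Q=\eta/\log m$ and $k=\lceil2r\log m/\log Q\rceil$. Then $Q\to\infty$,
$k\to\infty$ and $k=o(\log m)$. Given $t\in[h,T-h]$, interpolate $w$ at $k$
consecutive nodes whose span contains $t$. For large $m$ these nodes lie in
$[h/2,T-h/2]$. The Lebesgue constant of $k$ equally spaced nodes is at most
$2^k$, and Cauchy's estimate gives $|w^{(k)}|/k!\le C(2/h)^k$ on their span.
Hence
\[
|w(t)|\le C2^k\rho^{-r}+C\Big(\frac{2kT}{h\eta}\Big)^k
\le m^{-r+o(1)}+CQ^{-k/2}\le m^{-r+o(1)}.\qedhere
\]
\end{proof}

\subsection{Fields That the Quantizer Does Not Distinguish}

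\begin{lemma}\label{dead}
Fix any medium and any array. Suppose that all samples of $g\in\Fcal_s$ have
modulus at most $m^{-r}/\log m$. Then, in both situations of Theorem
\ref{main}\textup{(b)}, every decoder has
\[
\Err_0\ge(1-o(1))\|g\|_{L^2},\qquad
\Err_T\ge(1-o(1))\|e^{-T\Omega}g\|_{L^2}.
\]
\end{lemma}

\begin{proof}
If perturbations are allowed, the samples of both $g$ and $-g$ can be changed to
zero, and the triangle inequality gives the result.

For the greedy scheme, the quantity \eqref{greedy} equals $u_n+q_n$. This is
$(\Delta^{-r}y)_n$ minus a fixed integer combination of $q_1,\dots,q_{n-1}$.
That combination and the thresholds of the quantizer lie in $\frac\delta2\ZZ$.
By induction on $n$, all inputs with $0<(\Delta^{-r}y)_n<\delta/2$ for every $n$
produce the same $q$. The entries of $\Delta^{-r}$ are nonnegative and its row
sums are at most $m^r$, so this includes all inputs with
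$0<y_n<\frac\delta2m^{-r}$.

Let $a=m^{-r}/\sqrt{\log m}$ and $f_\pm=a\phi_1\pm(1-a\|\phi_1\|_s)g$. For large
$m$ both fields lie in $\Fcal_s$. Since $\phi_1>0$, all their samples lie in
$(0,\frac\delta2m^{-r})$. So they produce the same streams, and we apply the
triangle inequality again.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
(a) The decoder picks any $\tilde f\in\Fcal_s$ whose samples $\tilde y$ satisfy
\[
\|D_\rho S_\rho^r(\tilde y-q)\|_\infty\le2^rC_0\rho^{-r}
\]
at every sensor. This is a convex condition that involves only the decimated
samples, and $f$ satisfies it by Lemma \ref{commute}. Write
$(f-\tilde f)/2=\sum c_j\phi_j$, which is an element of $\Fcal_s$. For each
class $p$ put
\[
w_p(t)=\sum_{j\text{ in class }p}\chi(\lambda_j)^rc_jb_je^{-\lambda_jt}.
\]
By Lemma \ref{commute}, the vector $\sum_pw_p(lT/\eta)\mathbf e_p$ has size
$O(\rho^{-r})$ for $0\le l\le\eta-r$. Since the $\mathbf e_p$ form a basis, so
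does each $w_p(lT/\eta)$. By \eqref{bounded}, Lemma \ref{interp} applies to each
$w_p$.

Fix a small $\eps>0$. In each channel, apply Theorem \ref{stab}(a) to the
coefficients $\chi(\lambda_j)^rc_j$, with $B=(r-o(1))\log m$. The quantities in
\eqref{two} and \eqref{three} decrease as the volume increases, so every channel
obeys the bounds for the volume $v$. Also
$\chi(\lambda)^{-r}\le e^{r\lambda T/\eta}$, and $\eta\to\infty$.

Let $\Pi$ be the projection onto the modes with $\lambda_j\le(1-2\eps)\Lambda$.
We obtain $\|\Pi(f-\tilde f)\|_{L^2}\le\exp(-\Lambda^{d/2}/C)$, and therefore
\[
\|f-\Pi\tilde f\|_{L^2}\le\exp(-\Lambda^{d/2}/C)+\big((1-2\eps)\Lambda\big)^{-s/2}.
\]
Splitting the modes at $\lambda_j=\Theta/T$, we also obtain
\[
\|e^{-T\Omega}(f-\tilde f)\|_{L^2}
\le Ce^{r\Theta/\eta}e^{-(1-2\eps)\Theta}+2e^{-\Theta}.
\]
The decoder returns $\Pi\tilde f$ and $e^{-T\Omega}\tilde f$. Letting $\eps\to0$
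slowly enough with $m$ proves (a).

(b) Apply Theorem \ref{stab}(b) to a channel of volume $v$, with
$B=r\log m+2\log\log m$. For either resulting sequence, let $g=\sum c_j\phi_j$,
summed over that class. The vector of traces of $g$ is $y_c(t)\mathbf e_p$, so
Lemma \ref{dead} applies for large $m$. Since $\eps$ is arbitrary, (b) follows.

(c) Each sum in \eqref{dec} has $\rho^r$ terms from $\mathscr A$, so it takes at
most $2L\rho^r$ values. This gives $\mathscr R$, and the upper bound follows
from (a). Now let $d=2$. By Weyl's law, $e^{-T\Omega}\Fcal_s$ contains a
$k$-dimensional ball of radius $e^{-Ck}$ for every $k\ge1$. Comparing volumes,
any code with $2^{\mathscr R}$ words has $\Err_T\ge e^{-Ck}2^{-\mathscr R/k}$.
Take $k=\lceil\mathscr R^{1/2}\rceil$.
\end{proof}

\section{Regularity of Generic Media}\label{generic}

\subsection{Eigenvalue Gaps for a Random Potential}

Let $V$ be as in Theorem \ref{examples}(a), and put
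$w_k=\varsigma e^{-\log^2k}$. These weights decay faster than every power of
$k$, so $V$ is smooth, with bounds independent of the $\xi_k$.

\begin{proposition}\label{gaps}
The spectrum of $\Omega$ is almost surely simple, and
\[
\mathbb P(\lambda_{j+1}-\lambda_j<\eps)\le\eps\exp(C\log^2(2j))
\qquad(j\ge1,\ \eps>0).
\]
\end{proposition}

\begin{proof}
Let $\phi,\phi'$ be real orthonormal eigenfunctions with eigenvalues at most
$\lambda_{j+1}$, and let $H=(\phi+i\phi')^2$. Since $|H|=\phi^2+\phi'^2$ has
integral $2$, we have $\|H\|_{L^2}^2\ge4/|M|$. Weyl's law and the Sobolev
embedding give $\|\nabla H\|_{L^2}\le(2j)^C$. So there is a deterministic
$k_j\le(2j)^C$ such that $e_1,\dots,e_{k_j}$ carry at least half of
$\|H\|_{L^2}^2$. Hence
\begin{equation}\label{split}
\sum_{k\le k_j}\Big(\langle e_k,\phi^2-\phi'^2\rangle^2
+4\langle e_k,\phi\phi'\rangle^2\Big)\ge\frac2{|M|}.
\end{equation}

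Fix all the variables except $\xi=\xi_k$, and let $W=w_ke_k$, so that
$\|W\|_\infty\le C$. Each ordered eigenvalue is a Lipschitz function of $\xi$.
Thus, for almost every $\xi$, all of them are differentiable. By analytic
perturbation theory \cite[Ch.~VII]{Kato}, the branches through a multiple
eigenvalue have as slopes the eigenvalues of the compression of $W$ to the
eigenspace. If these slopes were not all equal, the lowest ordered eigenvalue of
the group would have a corner. By Fubini's theorem, almost surely the
compression of every $e_k$ to every eigenspace is therefore scalar. By
\eqref{split}, the spectrum is then simple.

Again vary only $\xi=\xi_k$. The sum $\Sigma_i=\lambda_1+\dots+\lambda_i$ is a
minimum of affine functions of $\xi$ with slopes at most $i\|W\|_\infty$ in
modulus. So it is concave, and $\Var(\Sigma_i')\le Ci$, where $\Var$ denotes
total variation on $[-1,1]$. With $\Sigma_0=0$, the gap
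\[
\gamma=\lambda_{j+1}-\lambda_j=\Sigma_{j+1}-2\Sigma_j+\Sigma_{j-1}
\]
has $|\gamma'|\le C$ and $\Var(\gamma')\le Cj$. Integration by parts gives
\begin{equation}\label{first}
\int_{\{\gamma<\eps\}}(\gamma')^2\,d\xi
=\int_{-1}^1\gamma'\;d\min(\gamma,\eps)\le Cj\eps .
\end{equation}
Where the spectrum is simple, the perturbation formulas give
$\gamma'=\langle W,\phi_{j+1}^2-\phi_j^2\rangle$ and
\[
-\Sigma_j''=2\sum_{a\le j<b}\frac{\langle W,\phi_a\phi_b\rangle^2}{\lambda_b-\lambda_a}
\ge\frac{2\langle W,\phi_j\phi_{j+1}\rangle^2}\gamma .
\]
Since $\int(-\Sigma_j'')\,d\xi\le\Var(\Sigma_j')$, for almost every value of the
other variables we get
\begin{equation}\label{second}
\int_{\{\gamma<\eps\}}\langle W,\phi_j\phi_{j+1}\rangle^2\,d\xi\le Cj\eps .
\end{equation}
Average \eqref{first} and \eqref{second} over the other variables, sum over
$k\le k_j$, and use \eqref{split}. As $w_k$ is decreasing, the result is
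\[
w_{k_j}^2\,\mathbb P(\gamma<\eps)\le Cjk_j\eps .
\]
Finally, $jk_jw_{k_j}^{-2}\le\exp(C\log^2(2j))$.
\end{proof}

\subsection{Proof of Theorem \ref{examples}}

We use two published results on a smooth closed connected Riemannian manifold
$X$. The first is Weyl's law with remainder \cite{Hor}: the eigenvalues of
$-\nabla^2$, counted with multiplicity, satisfy (R1) with $d=\dim X$ and
$v=|X|$. The second is the Remez inequality of Logunov and Malinnikova
\cite{LM}: there is $C=C(X)$ such that, if $-\nabla^2\varphi=\lambda\varphi$ and
$X'\subset X$ has positive measure, then
\begin{equation}\label{remez}
\sup_{X'}|\varphi|\ge\frac1C\Big(\frac{|X'|}{C|X|}\Big)^{C\sqrt\lambda}
\sup_X|\varphi| .
\end{equation}

\begin{proof}
(a) A bounded potential moves each eigenvalue by at most $\|V\|_\infty$, so (R1)
holds with $v=|M|$. Proposition \ref{gaps} and the Borel--Cantelli lemma give
(R2) almost surely.

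Fix such a $V$, and let $b_j=\phi_j(x)$. The upper bound in (R3) follows from
the Sobolev embedding. For the lower bound, let $\mathsf g$ be the metric of
$M$, and give $X=M\times S^1$ the metric $\mathsf g+\phi_1^4\,d\vartheta^2$. On
functions independent of $\vartheta$, the Laplacian of $X$ is
$\phi_1^{-2}\operatorname{div}(\phi_1^2\nabla\,\cdot)$. So $\phi_j/\phi_1$ is a
Laplace eigenfunction on $X$ with eigenvalue $\lambda_j-\lambda_1$, and its
supremum is bounded below uniformly in $j$. By \eqref{remez}, for a large $C$
and all $j\ge2$,
\[
\big|\{x:|\phi_j(x)|<(2+\lambda_j)^{-C\sqrt{1+\lambda_j}}\}\big|\le j^{-2}.
\]
Inequality \eqref{remez} also shows that each $\phi_j$ vanishes only on a null
set. The Borel--Cantelli lemma now gives (R3) for almost every $x$.

(b) The eigenfunctions and eigenvalues are
\[
\phi_k(x)=b_k\prod_{i=1}^d\cos\frac{\pi k_ix_i}{a_i},\qquad
\lambda_k=\pi^2\sum_{i=1}^d\frac{k_i^2}{a_i^2}\qquad(k\in\ZZ_{\ge0}^d).
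\]
The normalizing constants $b_k$ take finitely many positive values, which gives
(R3). Condition \eqref{dioph} gives (R2).

The vector $(\cos(\pi k_il/s_i))_{0\le l\le s_i}$ depends only on the unique
$p_i\in\{0,\dots,s_i\}$ with $k_i\equiv\pm p_i\pmod{2s_i}$. These $s_i+1$
vectors form the discrete cosine basis. Their tensor products are the vectors
$\mathbf e_p$, and we assign $k$ to the class $p=(p_1,\dots,p_d)$.

Each class is the intersection of $\ZZ_{\ge0}^d$ with a finite union of cosets
of a lattice. Its density is a product of factors equal to $1/s_i$ if
$0<p_i<s_i$, and to $1/(2s_i)$ otherwise. Counting lattice points in an
ellipsoid, with an error of the order of its surface area, gives (R1) with
volume $|M|$ times this density. Since every $s_i\ge2$, the largest of these
volumes is $\prod_i(a_i/s_i)$.
\end{proof}

\appendix

\section{Limitation of Point Sensors: Dimension Three and Higher}\label{app}

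\begin{proof}[Proof of Theorem \ref{limit}]
Let $k$ be large, and put $\lambda_*=\lambda_{Jk+1}$. By Weyl's law,
$\lambda_*\le Ck^{2/d}$. Requiring all $J$ traces to vanish to order $k$ at
$t=0$ imposes $Jk$ linear conditions. So some $g$ in the span of
$\phi_1,\dots,\phi_{Jk+1}$ satisfies them and has $\|g\|_s=1$. By
\eqref{bounded} and Taylor's formula, each trace of $g$ is bounded on $[0,T]$ by
\[
C\,\frac{(T\lambda_*)^k}{k!}\le\big(Ck^{2/d-1}\big)^k .
\]
Since $d\ge3$, this is at most $m^{-r-1}$ when
$k=\lceil C_3\log m/\log\log m\rceil$ with $C_3$ large. On the other hand,
\[
\|e^{-T\Omega}g\|_{L^2}\ge(1+\lambda_*)^{-s/2}e^{-T\lambda_*}\ge\exp(-Ck^{2/d}).
\]
Lemma \ref{dead} completes the proof.
\end{proof}

\end{document}
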